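\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\HS}{\mathsf{H}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{On the Exact Limits of Subset Retrieval and Group Testing under Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how accurately a set of $d$ infected individuals, out of a population of $n$, can be reported under $(\eps_2,\delta)$-differential privacy. Except with probability $\eps_1$, the report may contain at most $\beta$ omissions and $\beta$ false inclusions. Gonen, Langberg, and Sprintson bounded the least possible $\delta$ for this \emph{subset retrieval problem}. Their converse assumes $\beta^2\le n$ and is vacuous once $\eps_1\ge 1/2$ or $\eps_2\ge\ln 2$. For group testing, their upper and lower bounds are far apart even when $\eps_1=\eps_2=0$.

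We determine the least $\delta$ in closed form for all values of the parameters. More generally, we determine it for arbitrary simultaneous tail constraints on the number of errors, with different budgets for the two kinds of error. We then prove that group testing with noise after pooling has the same limit, although the party that adds the noise does not know who is infected. The optimum is approached to within $\eta$ with $\mathrm{poly}(d\log n)/\eta$ non-adaptive tests. When $d=o(n)$ grows, $\beta$ is proportional to $d$, and $\eps_1,\eta>0$ are fixed, $d\cdot\mathrm{polylog}(n)$ tests suffice, which is optimal up to the logarithmic factors.
\end{abstract}

\section{Introduction}

A report on an outbreak is useful to the extent that it names the right people, and it is harmful to those people for the same reason. An institution that promises confidentiality must therefore put errors into its reports on purpose. To decide what it can promise, it needs to know how much privacy a given number of errors buys.

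Gonen, Langberg, and Sprintson~\cite{GLS} posed this question in the language of differential privacy~\cite{DMNS,DR}, in two settings. We find the optimal trade-off in both.

\textbf{Differentially Private Subset Retrieval (DPSR).} A database holds a $d$-element subset $e$ of a population $V$ of size $n$ and releases a random set. With probability at least $1-\eps_1$, the release must omit at most $\beta$ members of $e$ and include at most $\beta$ non-members. It must be $(\eps_2,\delta)$-differentially private with respect to exchanging one member of $e$ for a non-member. Let $\delta^*$ be the least feasible $\delta$. The main theorem of~\cite{GLS} states that
\begin{equation}\label{eq:old}
\frac{(d-\beta)(n-d-\beta)-\beta^2}{d(n-d)}-2\eps_1-(\exp(\eps_2)-1)\ \le\ \delta^*\ \le\ \frac{(d-\beta)(n-d-\beta)}{d(n-d)},
\end{equation}
where the lower bound requires $\beta^2\le n$. The upper bound makes no use of $\eps_1$ or $\eps_2$, and the lower bound says nothing if $\eps_1\ge1/2$ or $\eps_2\ge\ln2$.

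\textbf{Differentially-Private Group Testing.} Here nobody holds $e$. A collector mixes specimens into pools and may override some of them, without knowing which are contaminated. A lab tests the pools, and everything it observes must be private. The lower bound in~\eqref{eq:old} still applies, but the scheme of~\cite[Theorem~3]{GLS} achieves only $\delta=1-(\beta-1)/(n-d)$. For instance, if $\beta=d/2$, $\eps_1=\eps_2=0$, and $n$ is large, these results place the optimum between about $1/2$ and about $1$.

\textbf{Contribution.} First, we replace~\eqref{eq:old} by an equality that holds for all parameters (Theorem~\ref{thm:main}). It follows from a formula for the least $\delta$ compatible with any prescribed tail bounds on the number of errors (Theorem~\ref{thm:profile}). Second, we solve the variant DPSR-I of~\cite{GLS}, in which the database may only add an independent random set to $e$ (Theorem~\ref{thm:indep}). Third, we show that the collector's ignorance of $e$ costs nothing: with noise after pooling, the infimum of $\delta$ is exactly $\delta^*$ (Theorem~\ref{thm:gt}). In the example above, the answer is thus about $1/2$. In the sparse regime, with $\eps_1>0$, a number of tests nearly linear in $d$ suffices (Theorem~\ref{thm:few}).

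\textbf{Related work.} The closest work is~\cite{GLS}. Our converse starts from the double counting in Lemma~2 of that paper. We adapt the test sets to the algorithm and add a concave-majorant argument, which makes the bound exact. For $\eps_1=\eps_2=0$, the value of $\delta^*$ already occurs, as an intermediate upper bound, in the proof of~\cite[Lemma~1]{GLS}.

Our optimal algorithms are mixtures of truncations of the exponential mechanism of McSherry and Talwar~\cite{MT}. Alvim et al.~\cite{Alvim} showed that the untruncated mechanism maximizes the probability of an exact answer under pure privacy on distance-regular graphs. This covers the case $\beta=\delta=0$ of our problem. The case $d=1$ amounts to releasing one categorical value, which was treated by Holohan et al.~\cite{HLM1,HLM2}. For numerical queries, uniform and truncated noise were studied in~\cite{GV,GDGK}, and Rassouli and Varasteh~\cite{RV} obtain an optimal mechanism for counting queries by mixing a noiseless channel with a purely private one. Patel et al.~\cite{PPSY} study private representations of sets, with accuracy measured per membership query.

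Secure group testing has been considered against an eavesdropper~\cite{CCG} and as a cryptographic protocol problem~\cite{AFBC}. Our schemes import a tool from secure computation, namely the randomization of Barrington's programs~\cite{Bar} due to Kilian~\cite{Kil}, as used by Feige, Kilian, and Naor~\cite{FKN}. The step we add is to carry out such a protocol using only forced outcomes of pooled tests, at a privacy cost that does not depend on $\eps_2$. Theorem~\ref{thm:few} also uses randomized response~\cite{War}.

\section{Model and Statement of Results}\label{sec:model}

Let $|V|=n$ and $1\le d\le n-1$, and let $E$ be the family of $d$-element subsets of $V$. For $e,s\subseteq V$, put
\[
\dist(e,s)=\max\{|e\setminus s|,\ |s\setminus e|\}.
\]
Two sets $e,e'\in E$ are \emph{neighbors} if $\dist(e,e')=1$. Throughout, $\beta\ge0$ is an integer, $\eps_1\in[0,1]$, $\eps_2\ge0$, and
\[
\lambda=\exp(\eps_2)\ge1 .
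\]
We write $a_+=\max\{a,0\}$ and $[t]=\{1,\dots,t\}$, and $\log$ has base $2$.

\begin{definition}[\cite{GLS}]\label{def:dpsr}
A randomized algorithm $\cA:E\to2^V$ is an $(\eps_1,\eps_2,\delta,\beta)_{n,d}$ solution to DPSR if
\begin{itemize}
\item[(i)] (accuracy) $\Pr[\dist(e,\cA(e))\le\beta]\ge1-\eps_1$ for every $e\in E$;
\item[(ii)] (privacy) $\Pr[\cA(e)\in S]\le\lambda\Pr[\cA(e')\in S]+\delta$ for all neighbors $e,e'$ and all $S\subseteq2^V$.
\end{itemize}
\end{definition}

If $\beta\ge\min\{d,n-d\}$, a constant algorithm is accurate and $\delta^*=0$. Our main result covers all remaining cases.

\begin{theorem}\label{thm:main}
Let $m=\min\{d,n-d\}$ and $0\le\beta<m$, and put $Z_r=\sum_{i=0}^{r}\binom di\binom{n-d}i\lambda^{-i}$. An $(\eps_1,\eps_2,\delta,\beta)_{n,d}$ solution to DPSR exists if and only if $\delta\ge\delta^*$, where
\begin{equation}\label{eq:main}
\delta^*=\frac{\binom{d-1}{\beta}\binom{n-d-1}{\beta}}{\lambda^{\beta}Z_\beta}\left(1-\frac{\eps_1Z_m}{Z_m-Z_\beta}\right)_+ .
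\end{equation}
\end{theorem}

An optimal algorithm gives each $s\in E$ the weight $\lambda^{-\dist(e,s)}$. With probability $\min\{\eps_1,1-Z_\beta/Z_m\}$ it samples, in proportion to these weights, among the sets at distance more than $\beta$ from $e$. Otherwise it samples in the same way among the sets at distance at most $\beta$.

As an example, take $n=1000$, $d=10$, $\beta=2$, and $\eps_1=0.1$. For every $\lambda\ge2$, the bounds~\eqref{eq:old} give only $0\le\delta^*\le0.799$. Theorem~\ref{thm:main} gives $\delta^*\approx0.718$ for $\lambda=2$ and $\delta^*\approx0.422$ for $\lambda=1000$.

The formula simplifies in the \emph{sparse regime}, in which $\eps_1\in[0,1)$ is fixed and
\begin{equation}\label{eq:regime}
d\to\infty,\qquad d/n\to0,\qquad \beta/d\to\rho\in(0,1),\qquad \lambda d/n\to\kappa\in[0,\infty).
\end{equation}

\begin{coro}\label{cor:sparse}
In the sparse regime, $\delta^*\to(1-\eps_1)(1-\rho-\kappa\rho^2)_+$.
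\end{coro}

In particular, raising $\eps_2$ has no effect on the limit until $\eps_2$ is within a constant of $\ln(n/d)$.

Our second result allows many accuracy requirements at once and treats the two kinds of error separately. Fix an integer $k$ with $1\le k\le n-1$, and define
\[
\dist_k(e,s)=\max\{|e\setminus s|,\ |s\setminus e|+d-k\}.
\]
Then $\dist_d=\dist$. A budget of $\beta<d$ omissions and $\gamma<n-d$ false inclusions is the condition $\dist_k\le\beta$ with $k=d-\beta+\gamma$. Let $I=\{i_0,\dots,m\}$, where $i_0=(d-k)_+$ and $m=\min\{d,n-k\}$. For $i\in I$, set
\[
N_i=\binom di\binom{n-d}{k-d+i},\qquad
\pi_i=\frac{N_i\lambda^{-i}}{Z},\qquad
b_i=\frac{(d-i)(n-k-i)}{d(n-d)},\qquad
c_i=\frac{i(k-d+i)}{d(n-d)},
\]
where $Z=\sum_{i\in I}N_i\lambda^{-i}$. Write $F_r=\sum_{i\le r}\pi_i$, with $F_{i_0-1}=0$.

An \emph{accuracy profile} is any vector $(a_r)_{r\in I}$ with entries in $[0,1]$. An algorithm \emph{meets} the profile if
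\[
\Pr[\dist_k(e,\cA(e))\le r]\ge a_r\qquad\text{for all } e\in E,\ r\in I .
\]
Let $\Psi^*$ be the least concave function on $[0,1]$ whose graph lies on or above $(0,0)$, $(1,1)$, and all the points $(F_r,a_r)$. It is nondecreasing, with $\Psi^*(0)=0$ and $\Psi^*(1)=1$. Hence $x^*_i=\Psi^*(F_i)-\Psi^*(F_{i-1})$ defines a probability distribution on $I$.

\begin{theorem}\label{thm:profile}
Over all algorithms $\cA:E\to2^V$ that meet the profile $(a_r)$, the least $\delta$ for which Definition~\ref{def:dpsr}(ii) holds is
\[
\sum_{i\in I}x_i^*\,(b_i-\lambda c_i).
\]
\end{theorem}

For a distribution $x$ on $I$, let $\cA_x$ be the algorithm that draws $i$ from $x$ and returns a uniformly random $k$-element set $s$ with $|e\setminus s|=i$. The optimum in Theorem~\ref{thm:profile} is attained by $\cA_{x^*}$. Theorems~\ref{thm:main} and~\ref{thm:profile} are proved in Section~\ref{sec:main}.

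Following~\cite{GLS}, a \emph{DPSR-I algorithm} is one of the form $\cA(e)=e\cup B$, where the law of the random set $B\subseteq V$ does not depend on $e$. Let
\[
\psi(j)=\binom nj^{-1}\sum_{i>\beta}\binom{n-d}{i}\binom{d}{j-i}
\]
be the probability that a uniform $j$-element set has more than $\beta$ elements outside a given $e\in E$.

\begin{theorem}\label{thm:indep}
Let $\beta<n-d$. For every $\eps_2\ge0$, the least $\delta$ of an $(\eps_1,\eps_2,\delta,\beta)_{n,d}$ DPSR-I algorithm is
\[
1-\frac1n\max\{\Ex[Y]:\ \Ex[\psi(Y)]\le\eps_1\},
\]
where $Y$ ranges over random variables with values in $\{0,\dots,n\}$. For $\eps_1=0$ this equals $1-\beta/n$.
\end{theorem}

Theorem~2 of~\cite{GLS} concerns $\eps_1=0$. It gives the lower bound $1-\beta/(n-d)-(\lambda-1)$ and, when $2d\beta^2<n$, the upper bound $1-(\beta-1)/(n-d)$. We prove Theorem~\ref{thm:indep} in Section~\ref{sec:indep}. The results on group testing are stated and proved in Section~\ref{sec:gt}.

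In the proofs we use the divergence
\[
\HS(P,Q)=\sum_y\bigl(P(y)-\lambda Q(y)\bigr)_+ ,
\]
identifying random variables with their laws. Privacy means that $\HS(\cA(e),\cA(e'))\le\delta$ for all neighbors. We have $\HS\le1$ and $\HS(P,P)=0$. Since $(a+b)_+\le a_++b_+$, the divergence is jointly convex, and it does not increase when one channel is applied to both arguments.

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:profile}}\label{sec:main}

For $e\in E$ and a $k$-element set $s$, call $|e\setminus s|=\dist_k(e,s)$ the \emph{level} of $s$ relative to $e$. The possible levels form the set $I$, and $N_i$ sets have level $i$.

Suppose that $s$ has level $i$ and that $e$ is replaced by a uniformly random neighbor. The level rises by one exactly when an element of $e\cap s$ is exchanged for an element outside $e\cup s$, which has probability $b_i$. It falls by one exactly when an element of $e\setminus s$ is exchanged for an element of $s\setminus e$, which has probability $c_i$. Otherwise it is unchanged. Since $N_{r+1}/N_r=b_r/c_{r+1}$, we have
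\begin{equation}\label{eq:balance}
\pi_rb_r=\lambda\pi_{r+1}c_{r+1}\quad(i_0\le r<m),\qquad b_m=c_{i_0}=0.
\end{equation}
On $I$, the sequence $b_i$ decreases and $c_i$ increases. Therefore $\phi_i=b_i-\lambda c_i$ decreases.

For a distribution $x$ on $I$, let $\Psi_x$ be the piecewise linear function through $(0,0)$ and the points $(F_r,\sum_{i\le r}x_i)$. Its slope on $[F_{i-1},F_i]$ is $h_i=x_i/\pi_i$. The corners of $\Psi^*$ lie above points $F_r$, so $\Psi^*=\Psi_{x^*}$. Define
\begin{equation}\label{eq:Lambda}
\Lambda(x)=\sum_{r=i_0}^{m-1}\pi_rb_r\,(h_r-h_{r+1})_+=\sum_{r=i_0}^{m-1}\bigl(x_rb_r-\lambda x_{r+1}c_{r+1}\bigr)_+ .
\end{equation}
The two sums agree by~\eqref{eq:balance}. If $\Psi_x$ is concave, the positive parts can be dropped, and summation by parts gives
\begin{equation}\label{eq:concave}
\Lambda(x)=\sum_{i\in I}x_i\phi_i=\phi_m+\sum_{r=i_0}^{m-1}(\phi_r-\phi_{r+1})\,\Psi_x(F_r).
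\end{equation}
Thus Theorem~\ref{thm:profile} asserts that the least $\delta$ is $\Lambda(x^*)$.

\subsection{Upper bound on $\delta$}

\begin{lem}[Upper bound of Theorem~\ref{thm:profile}]\label{lem:upper}
The algorithm $\cA_{x^*}$ meets the profile, and $\HS(\cA_{x^*}(e),\cA_{x^*}(e'))=\Lambda(x^*)$ for all neighbors $e,e'$.
\end{lem}

\begin{IEEEproof}
The output has level at most $r$ with probability $\Psi^*(F_r)\ge a_r$, so the profile is met.

A given set of level $i$ is returned with probability $p_i=x_i^*/N_i=h_i\lambda^{-i}/Z$, where $h_i=x_i^*/\pi_i$. By concavity $h_i$ is nonincreasing, and so is $p_i$. Hence a set $s$ can contribute to the divergence only if, for some $r$, it has level $r$ relative to $e$ and level $r+1$ relative to $e'$.

Write $e\setminus e'=\{u\}$ and $e'\setminus e=\{v\}$. The sets in question are the sets of level $r$ that contain $u$ and avoid $v$. Their number is
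\[
N_r\cdot\frac{d-r}{d}\cdot\frac{n-k-r}{n-d}=N_rb_r .
\]
Each contributes $p_r-\lambda p_{r+1}=(h_r-h_{r+1})\lambda^{-r}/Z\ge0$. Summing over $r$ gives~\eqref{eq:Lambda}.
\end{IEEEproof}

\subsection{Lower bound on $\delta$}

We first reduce to outputs of size $k$, as is done for $k=d$ in~\cite[Lemma~4]{GLS}.

\begin{lem}\label{lem:resize}
For every $s\subseteq V$ there is a $k$-element set $\bar s$ such that $\dist_k(e,\bar s)\le\dist_k(e,s)$ for all $e\in E$.
\end{lem}

\begin{IEEEproof}
If $|s|\le k$, take any $k$-element superset $\bar s$. Then $|e\setminus\bar s|\le|e\setminus s|$. If $|s|>k$, take any $k$-element subset $\bar s$. Then $|e\setminus\bar s|=|\bar s\setminus e|+d-k\le|s\setminus e|+d-k$.
\end{IEEEproof}

Next we bound $\delta$ in terms of the distribution of the level.

\begin{lem}\label{lem:count}
Suppose that $\cA$ always returns a $k$-element set and satisfies Definition~\ref{def:dpsr}(ii). Let $x$ be the law of $|e\setminus\cA(e)|$ for $e$ uniform in $E$. Then $\delta\ge\Lambda(x)$.
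\end{lem}

\begin{IEEEproof}
Let $R$ be the set of $r\in I\setminus\{m\}$ with $x_rb_r>\lambda x_{r+1}c_{r+1}$. For neighbors $e,e'$, define
\[
S_{e,e'}=\{s:\ |s|=k,\ |e\setminus s|\in R,\ |e'\setminus s|=|e\setminus s|+1\}.
\]
We average the privacy inequality for $S_{e,e'}$ over a uniformly random ordered pair of neighbors $(e,e')$. Given $e$ and $\cA(e)$, the set $e'$ is a uniform neighbor of $e$, so
\[
\Pr[\cA(e)\in S_{e,e'}]=\sum_{r\in R}x_rb_r .
\]
Given $e'$ and $\cA(e')$, the set $e$ is a uniform neighbor of $e'$, so
\[
\Pr[\cA(e')\in S_{e,e'}]=\sum_{r\in R}x_{r+1}c_{r+1}.
\]
Therefore $\delta\ge\sum_{r\in R}(x_rb_r-\lambda x_{r+1}c_{r+1})=\Lambda(x)$.
\end{IEEEproof}

It remains to minimize $\Lambda$ over the distributions that respect the profile.

\begin{lem}[Lower bound of Theorem~\ref{thm:profile}]\label{lem:lower}
If $\cA$ meets the profile and satisfies Definition~\ref{def:dpsr}(ii), then $\delta\ge\Lambda(x^*)$.
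\end{lem}

\begin{IEEEproof}
Replacing the output $s$ by $\bar s$ preserves privacy and, by Lemma~\ref{lem:resize}, the profile. Lemma~\ref{lem:count} then provides a distribution $x$ with $\delta\ge\Lambda(x)$ and $\Psi_x(F_r)\ge a_r$ for all $r$.

The least concave majorant of $\Psi_x$ runs from $(0,0)$ to $(1,1)$ and is nondecreasing. Its corners are among the points $(F_r,\Psi_x(F_r))$. It therefore equals $\Psi_{\hat x}$ for some distribution $\hat x$, whose slopes we denote by $\hat h_i$.

Suppose that $\hat h_r>\hat h_{r+1}$. Then $\Psi_{\hat x}$ has a corner at $F_r$, so $\Psi_x(F_r)=\Psi_{\hat x}(F_r)$. At $F_{r-1}$ and $F_{r+1}$ we have $\Psi_x\le\Psi_{\hat x}$. It follows that $h_r\ge\hat h_r$ and $h_{r+1}\le\hat h_{r+1}$. Consequently $(\hat h_r-\hat h_{r+1})_+\le(h_r-h_{r+1})_+$ for every $r$, and $\Lambda(\hat x)\le\Lambda(x)$.

The function $\Psi_{\hat x}$ is concave and lies on or above all the points that define $\Psi^*$, so $\Psi_{\hat x}\ge\Psi^*$. Equation~\eqref{eq:concave} applies to both $\hat x$ and $x^*$, and its coefficients $\phi_r-\phi_{r+1}$ are nonnegative. Hence $\Lambda(x^*)\le\Lambda(\hat x)\le\Lambda(x)\le\delta$.
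\end{IEEEproof}

Lemmas~\ref{lem:upper} and~\ref{lem:lower} prove Theorem~\ref{thm:profile}.

\subsection{The closed form and its sparse limit}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
For $i_0\le\beta<m$, take $a_\beta=1-\eps_1$ and $a_r=0$ for $r\ne\beta$. If $1-\eps_1\le F_\beta$, then $\Psi^*$ is the diagonal and $\Lambda(x^*)=0$. Otherwise $\Psi^*$ has a single corner, at $F_\beta$, where its slope drops from $(1-\eps_1)/F_\beta$ to $\eps_1/(1-F_\beta)$. In both cases~\eqref{eq:Lambda} gives
\begin{equation}\label{eq:closed}
\Lambda(x^*)=\frac{\pi_\beta b_\beta}{F_\beta}\left(1-\frac{\eps_1}{1-F_\beta}\right)_+ .
\end{equation}
This holds for every $k$, so it also settles the problem with unequal error budgets. For $k=d$ we have $Z=Z_m$, $F_\beta=Z_\beta/Z_m$, and $N_\beta b_\beta=\binom{d-1}\beta\binom{n-d-1}\beta$. Substituting gives~\eqref{eq:main}, and $\cA_{x^*}$ is the algorithm described after the theorem.
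\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:sparse}]
Let $k=d$. The ratio
\[
q_i=\frac{\pi_{i-1}}{\pi_i}=\frac{\lambda i^2}{(d-i+1)(n-d-i+1)}
\]
increases with $i$. For every fixed integer $j$, we have $q_{\beta+j}\to q:=\kappa\rho^2/(1-\rho)$. Also $b_\beta\to1-\rho$ and
\[
\frac{F_\beta}{\pi_\beta}=\sum_{j=0}^{\beta}\ \prod_{l=0}^{j-1}q_{\beta-l}.
\]
If $q\ge1$, this sum tends to infinity, and~\eqref{eq:closed} tends to $0$.

If $q<1$, the $j$th term is at most $q_\beta^{\,j}$, so the sum tends to $1/(1-q)$ by dominated convergence. Moreover $\pi_\beta\le q_{\beta+1}\cdots q_{\beta+j}\to q^j$ for every fixed $j$. Thus $\pi_\beta\to0$ and $F_\beta\to0$. Now~\eqref{eq:closed} tends to $(1-\rho)(1-q)(1-\eps_1)$, as claimed.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:indep}}\label{sec:indep}

\subsection{Upper bound on $\delta$}

\begin{lem}\label{lem:indep-up}
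Suppose that $\Ex[\psi(Y)]\le\eps_1$, and let $B$ be a uniform subset of $V$ of random size $Y$. Then $\cA(e)=e\cup B$ is a solution with $\delta=1-\Ex[Y]/n$, for every $\eps_2\ge0$.
\end{lem}

\begin{IEEEproof}
The failure probability is $\Pr[|B\setminus e|>\beta]=\Ex[\psi(Y)]$. Let $e\setminus e'=\{u\}$ and $e'\setminus e=\{v\}$. Transposing $u$ and $v$ exchanges $e$ with $e'$ and preserves the law of $B$. So a set that contains both $u$ and $v$ is equally likely under the two inputs. Since $\cA(e)$ always contains $u$,
\[
\HS(\cA(e),\cA(e'))\le\Pr[v\notin B]=1-\Ex[Y]/n .
\]
\end{IEEEproof}

\subsection{Lower bound on $\delta$}

\begin{lem}\label{lem:indep-low}
If $\cA(e)=e\cup B$ is an $(\eps_1,\eps_2,\delta,\beta)_{n,d}$ DPSR-I algorithm, then $\Ex[\psi(|B|)]\le\eps_1$ and $\delta\ge1-\Ex[|B|]/n$.
\end{lem}

\begin{IEEEproof}
For a fixed $B$ and a uniform $e$, symmetry gives $\Pr[|B\setminus e|>\beta]=\psi(|B|)$. Averaging the accuracy condition over $e$ proves the first claim.

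Given $v\in V$, choose neighbors with $v\notin e$ and $v\in e'$. The output avoids $v$ with probability $\Pr[v\notin B]$ on input $e$, and with probability $0$ on input $e'$. Hence $\delta\ge\Pr[v\notin B]$. Averaging over $v$ proves the second claim.
\end{IEEEproof}

The two lemmas give the formula in Theorem~\ref{thm:indep}. Since $\beta<n-d$, we have $\psi(j)=0$ exactly when $j\le\beta$. This yields the value $1-\beta/n$ for $\eps_1=0$.

\section{Group Testing with Differential Privacy}\label{sec:gt}

The algorithm $\cA_{x^*}$ removes a carefully chosen number of infected individuals, so it appears to need access to $e$. The group testing scheme of~\cite{GLS} instead lets the lab recover $e\cup B$. By Theorem~\ref{thm:indep}, that approach cannot go below $1-\beta/n$ when $\eps_1=0$. We now show that suitably correlated noise lets the lab learn the output of $\cA_{x^*}$ and almost nothing else.

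\subsection{Group Testing Model}

We use the model of \emph{noise after pooling} from~\cite{GLS}. The pools $T_1,\dots,T_L\subseteq V$ are fixed and public. The collector draws a secret vector $U\in\{0,1,2\}^L$. Its entries may be dependent, but its law may not depend on the infected set $X\subseteq V$. The lab observes the syndrome
\[
\cT(X)[i]=\begin{cases}U_i&\text{if }U_i\in\{0,1\},\\ \mathbf 1[T_i\cap X\ne\emptyset]&\text{if }U_i=2,\end{cases}
\qquad i\in[L],
\]
and applies a decoder $\cD:\{0,1\}^L\to2^V$.

\begin{definition}[\cite{GLS}]\label{def:gt}
The pair $(\cT,\cD)$ is an $(\eps_1,\eps_2,\delta,\beta)_{n,d}$ solution to group testing if $\Pr[\dist(e,\cD(\cT(e)))\le\beta]\ge1-\eps_1$ for every $e\in E$, and $\HS(\cT(e),\cT(e'))\le\delta$ for all neighbors $e,e'$.
\end{definition}

In the next two theorems, $C$ is an absolute constant.

\begin{theorem}\label{thm:gt}
For all $n,d,\beta,\eps_1,\eps_2$, every solution to group testing has $\delta\ge\delta^*$. Conversely, for every $\eta\in(0,1)$ there is an $(\eps_1,\eps_2,\delta^*+\eta,\beta)_{n,d}$ solution with noise after pooling that uses $O((d\log n)^C/\eta)$ tests. The implied constant is absolute.
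\end{theorem}

\begin{theorem}\label{thm:few}
Fix $\eps_1\in(0,1)$ and $\eta>0$. In the sparse regime~\eqref{eq:regime}, for all sufficiently large $d$, there is an $(\eps_1,\eps_2,\delta^*+\eta,\beta)_{n,d}$ solution with noise after pooling that uses $O(d\log^Cn)$ tests. The implied constant depends only on $\eps_1,\eta,\rho,\kappa$. Every scheme with this accuracy, private or not, uses at least $(1-\rho-o(1))\,d\log(n/d)$ tests.
\end{theorem}

\subsection{Simulating an algorithm by noise}

Circuits below consist of NOT gates and of AND and OR gates of fan-in two. A randomized map $\cM:2^V\to\{0,1\}^\mu$ has a \emph{pool circuit of depth $D$} if $\cM(X)$ is the output of a depth-$D$ circuit with two kinds of input. Inputs of the first kind are noiseless results $\mathbf 1[P\cap X\neq\emptyset]$ of fixed pools $P$. Inputs of the second kind are the bits of a random \emph{seed}, whose law is arbitrary but does not depend on $X$.

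We use Barrington's theorem~\cite{Bar} in the following form. For a depth-$D$ circuit with one output, there is a sequence of at most $4^D$ \emph{instructions}. Instruction $j$ reads one input bit $y_j$ and yields an element $\sigma_j(y_j)$ of the symmetric group $S_5$. The ordered product of these elements is the identity if the circuit outputs $0$, and a fixed $5$-cycle if it outputs $1$.

For a fixed $U$, every observed bit is a monotone function of $X$, so the collector cannot negate a test result. The following lemma gets around this by encoding group elements as residues of unary counters.

\begin{lem}\label{lem:sim}
Let $\cM:2^V\to\{0,1\}^\mu$ have a pool circuit of depth $D$, and let $\xi\in(0,1)$. There are a testing function $\cT$ with noise after pooling and $O(\mu^2 16^D/\xi)$ tests, a deterministic map $\cD$, and a channel $\cR$ such that, for every $X\subseteq V$,
\begin{itemize}
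\item[(a)] $\cD(\cT(X))$ has the same law as $\cM(X)$;
\item[(b)] $\Pr[\cT(X)=y]\ge(1-\xi)\Pr[\cR(\cM(X))=y]$ for every syndrome $y$.
\end{itemize}
\end{lem}

\begin{IEEEproof}
Apply Barrington's theorem to each output bit. Let $\ell\le\mu4^D$ be the total number of instructions, and put $K=\lceil\ell/\xi\rceil\ge2$. The collector draws the seed.

\emph{Randomizing the programs}~\cite{Kil,FKN}. For a program of length $\ell'$, the collector lets $r_0$ and $r_{\ell'}$ be the identity, draws $r_1,\dots,r_{\ell'-1}\in S_5$ independently and uniformly, and sets
\[
z_j(c)=r_{j-1}^{-1}\sigma_j(c)\,r_j,\qquad c\in\{0,1\}.
\]
Different programs are randomized independently. For fixed input bits, the map from $(r_1,\dots,r_{\ell'-1})$ to $(z_j(y_j))_{j\le\ell'}$ is a bijection onto the sequences whose product is $\prod_j\sigma_j(y_j)$. So $(z_j(y_j))_j$ is uniform among those sequences. It determines the output bit, and its law depends on the input only through that bit.

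If instruction $j$ reads a seed bit, the collector knows $y_j$. In that case it redefines both $z_j(0)$ and $z_j(1)$ to be $z_j(y_j)$, and we let the instruction read an arbitrary fixed pool instead. Every instruction $j$ now reads the result $y_j$ of a fixed pool $P_j$.

\emph{The tests.} Label the elements of $S_5$ by $0,\dots,119$, and let $\Delta_j\in\{0,\dots,119\}$ be the residue of $z_j(1)-z_j(0)$ modulo $120$. Instruction $j$ receives a block of $120(K+1)$ copies of $P_j$. The collector draws $Q_j$ uniformly from $\{0,\dots,K-1\}$, independently of everything else. It sets $U=1$ on the first $z_j(0)+120Q_j$ copies, $U=2$ on the next $\Delta_j$ copies, and $U=0$ on the rest. There are $120(K+1)\ell=O(\ell^2/\xi)$ tests in all.

In block $j$ the lab sees a run of ones followed by zeros. The length of the run is
\[
z_j(0)+120Q_j+y_j\Delta_j=z_j(y_j)+120(Q_j+\chi_j).
\]
Here the carry $\chi_j\in\{0,1\}$ is determined by $X$, the seed, and the elements $r$. The map $\cD$ reduces each length modulo $120$ and multiplies the group elements of each program. This always recovers the output of the circuit, which proves (a).

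\emph{The channel.} Let $\mathcal G$ be the event that every quotient $Q_j+\chi_j$ lies in $[K-1]$. Fix the seed and the elements $r$. Whatever the carries are, $\mathcal G$ has probability $(1-1/K)^\ell\ge1-\xi$, and given $\mathcal G$ the quotients are independent and uniform on $[K-1]$. In particular, conditioning on $\mathcal G$ leaves the law of the seed and of the elements $r$ unchanged.

Given a string in $\{0,1\}^\mu$, let $\cR$ draw, for each bit, a uniform sequence in $S_5$ of the appropriate length and product. It then draws independent uniform quotients in $[K-1]$ and writes down the resulting runs. The law of $\cT(X)$ given $\mathcal G$ is exactly that of $\cR(\cM(X))$, which proves (b).
\end{IEEEproof}

By (b), the law of $\cT(X)$ is a mixture that gives weight $1-\xi$ to $\cR(\cM(X))$ and weight $\xi$ to some other distribution. The weights do not depend on $X$. Convexity therefore gives
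\begin{equation}\label{eq:leak}
\HS(\cT(X),\cT(X'))\le\HS(\cM(X),\cM(X'))+\xi .
\end{equation}
No factor $\lambda$ multiplies $\xi$. This matters because, by Corollary~\ref{cor:sparse}, values of $\lambda$ as large as $n/d$ are of interest.

We next construct pool circuits. Name the individuals by distinct nonzero strings of $w=\lceil\log n\rceil+1$ bits. Conjunctions and disjunctions of $N$ bits, the number of ones among $N$ bits, and comparisons of $N$-bit integers all have circuits of depth $O(\log N)$~\cite{Weg}.

It follows that, given $N$ names of which some are flagged, the flagged ones can be packed into a list in depth $O(\log(Nw))$. To do so, count for each name the flagged names that precede it, and let position $a$ of the list select the flagged name with count $a-1$. If the flagged names are distinct, counting smaller names instead produces a sorted list. A set that is output by a circuit is always encoded as its sorted list, padded with zero strings, so that the encoding depends on the set alone.

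The next lemma combines two standard devices, perfect hashing~\cite{FK} and bit tests~\cite{CM}.

\begin{lem}\label{lem:list}
For every $t\ge1$ there is a pool circuit of depth $O(\log(tw))$, with no seed, that decides for every $X\subseteq V$ whether $|X|\le t$ and, if so, lists the elements of $X$ without repetition.
\end{lem}

\begin{IEEEproof}
A random map $V\to[(t+1)^2]$ is injective on a given set of size at most $t+1$ with probability at least $1/2$. There are at most $n^{t+1}$ nonempty sets of that size. By a union bound, there are $M=(t+1)w$ maps $f_1,\dots,f_M$ such that each of these sets is mapped injectively by at least one of them.

Use as pools all the cells $f_a^{-1}(c)$ and, for each cell and each bit position, the members of the cell whose name has a $1$ in that position. The circuit counts the positive cells of each map and selects the first map with the largest count. If $|X|>t$, this count exceeds $t$. If $|X|\le t$, it equals $|X|$, and the selected map is injective on $X$. In the latter case the bit tests of each positive cell spell the name of its only infected member, and the circuit packs these names into a list. There are a constant number of stages, each of depth $O(\log(tw))$.
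\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:gt}}

As observed in~\cite{GLS}, if $(\cT,\cD)$ solves group testing, then $\cD\circ\cT$ solves DPSR with the same parameters. Hence $\delta\ge\delta^*$.

For the construction we may assume $\beta<m=\min\{d,n-d\}$, since otherwise a constant answer suffices. Let $\cA_{x^*}$ be the optimal algorithm of Theorem~\ref{thm:main}. The seed consists of
\begin{itemize}
\item an integer $i$ drawn from $x^*$;
\item the indicator vector of a uniform $(d-i)$-element set $J\subseteq[d]$;
\item an independent, uniformly random sequence of $\min\{2d,n\}$ distinct individuals.
\end{itemize}
The circuit lists $e$ by Lemma~\ref{lem:list} with $t=d$, and keeps the entries whose positions lie in $J$. It compares the members of the random sequence with the list, and keeps the first $i$ members that are not in $e$. Enough of them exist, because $\min\{2d,n\}-d=m\ge i$. It outputs the $d$ kept names in sorted order.

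The kept members of $e$ form a uniform $(d-i)$-element subset of $e$. By symmetry, the others form an independent uniform $i$-element subset of $V\setminus e$. So the output has exactly the law of $\cA_{x^*}(e)$. The circuit has $dw$ output bits and depth $O(\log(dw))$.

Apply Lemma~\ref{lem:sim} with $\xi=\eta$. The number of tests is $(dw)^{O(1)}/\eta$. Accuracy follows from part~(a), and~\eqref{eq:leak} gives $\delta\le\delta^*+\eta$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:few}}

We split the population into $O(d)$ buckets and simulate randomized response in each bucket separately. Crowded buckets are silenced. The threshold for crowding is random, so that exchanging one individual rarely affects whether a bucket is silenced.

Fix a constant $\xi$ with $0<2\xi<\min\{\rho,\eps_1\}$, and put
\[
\rho'=\rho-2\xi,\qquad p=1-\rho',\qquad p'=\rho'd/n,\qquad t=\lceil1/\xi\rceil,\qquad d_1=\lceil2d/p\rceil .
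\]
For large $d$ we have $p'<p$ and $d_1\le n$. Implied constants in this subsection may depend on $\xi$ and $\rho$.

\emph{Buckets.} An element of a set $X$ \emph{collides} under a map $g$ if another element of $X$ has the same image. We claim that there are $M=O(\log n)$ maps from $V$ to $J=\lceil4d_1^2/(\xi^2d)\rceil=O(d)$ buckets with the following property: for every $X$ with $|X|\le d_1$, the number of colliding elements, averaged over the maps, is at most $\xi^2d$.

This is the usual calculation for expanders. It suffices to treat $|X|=d_1$. Choose the maps independently and uniformly, and expose their $Md_1$ values on $X$ one at a time. Each value repeats an earlier value of the same map with conditional probability at most $d_1/J\le\xi^2d/(4d_1)$. The number of repeats is thus dominated by a binomial variable of mean $\nu=M\xi^2d/4$. By the Chernoff bound, it exceeds $2\nu$ with probability at most $\exp(-\nu/3)$. This is less than $n^{-d_1}$ for a suitable $M=O(\log n)$. The number of colliding elements is at most twice the number of repeats, so a union bound over $X$ proves the claim.

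\emph{The scheme.} For each of these maps $g$, each $\tau\in[t]$, and each $j\in[J]$, define a randomized map $\cM_{g,\tau,j}$. On input $X$ it considers $X_j=X\cap g^{-1}(j)$. If $|X_j|>\tau$, it returns $\emptyset$. Otherwise it keeps each element of $X_j$ independently with probability $p$ and returns the kept set.

Intersect the pools of Lemma~\ref{lem:list}, applied with parameter $\tau$, with $g^{-1}(j)$, and use $\tau$ biased coins as the seed. This gives a pool circuit for $\cM_{g,\tau,j}$ with $\tau w$ output bits and depth at most an absolute constant times $\log(\tau w)$. Lemma~\ref{lem:sim} simulates it with $O(\log^{C'}n)$ tests, where $C'$ is absolute. The design consists of these tests for all triples $(g,\tau,j)$, together with one marker test for each pair $(g,\tau)$. It has $O(d\log^{C'+1}n)$ tests.

With probability $\eps_1-2\xi$ the collector aborts, by setting $U=0$ everywhere. Otherwise it does the following.
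\begin{enumerate}
\item It picks $(g,\tau)$ uniformly, forces the marker of this pair to $1$, and forces all tests of the other pairs to $0$.
\item It draws a set $B$ that contains each individual independently with probability $p'/p$.
\item Independently for each $j$, it draws the noise of Lemma~\ref{lem:sim} for $\cM_{g,\tau,j}$. Whenever $U_i=2$ and $T_i$ meets $B$, it changes $U_i$ to $1$.
\end{enumerate}
By the last step, the simulations run on the input $X=e\cup B$. The lab reads the marker, decodes each bucket, and returns the union of the decoded sets.

For the analysis, let $s$ be obtained from $X$ by keeping each element independently with probability $p$. Then $s$ contains each member of $e$ with probability $p$ and each non-member with probability $p'$, all independently. We couple the maps $\cM_{g,\tau,j}$ with $s$, so that bucket $j$ returns $s\cap g^{-1}(j)$ if $|X_j|\le\tau$ and $\emptyset$ otherwise.

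\emph{Accuracy.} We have $\Ex[|X|]\le d+np'/p=d/p$. By Chebyshev's inequality, with probability $1-o(1)$,
\[
|X|\le d_1,\qquad |e\setminus s|\le(\rho'+\xi/2)d,\qquad |s\setminus e|\le(\rho'+\xi/2)d .
\]
The map $g$ is independent of $X$. Given $X$ with $|X|\le d_1$, Markov's inequality shows that more than $\xi d$ elements collide with probability at most $\xi$. Since $\tau\ge1$, only colliding elements lie in silenced buckets.

Outside an event of probability $\xi+o(1)$, the answer is therefore $s$ with at most $\xi d$ elements removed, and its distance from $e$ is at most $(\rho-\xi/2)d$. For large $d$ this is at most $\beta$. Including the abort, the failure probability is then at most $\eps_1$.

\emph{Privacy.} Let $e\setminus e'=\{u\}$ and $e'\setminus e=\{v\}$, and suppose that the collector does not abort. Condition on $\Gamma=(g,\tau,B\setminus\{u,v\})$, whose law is the same under both inputs. The tests of the buckets other than $g(u)$ and $g(v)$ then have the same law under both inputs. They are also independent of the tests of $g(u)$ and $g(v)$, so they do not affect the divergence.

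For $j\in\{g(u),g(v)\}$, let $n_j=|X_j\setminus\{u,v\}|$. This number is determined by $g$, $B\setminus\{u,v\}$, and $e\cap e'$. Call $\Gamma$ \emph{good} if $\tau\notin\{n_j,n_j+1\}$ for each such $j$. Since $\tau$ is independent of $(g,B)$, this fails with probability at most $4/t\le4\xi$.

We always have $n_j\le|X_j|\le n_j+2$. So a good $\Gamma$ determines which of the two buckets are silenced, and the decision is the same under both inputs. The outputs of the corresponding maps $\cM_{g,\tau,j}$ are then obtained by applying one common channel to $s\cap\{u,v\}$. Since $p'<p$, the only value of $s\cap\{u,v\}$ that is more likely under $e$ than under $e'$ is $\{u\}$. The divergence of these outputs is thus at most
\[
\theta=\bigl(p(1-p')-\lambda p'(1-p)\bigr)_+ ,
\]
and $\theta\to(1-\rho'-\kappa\rho'^2)_+$.

Apply Lemma~\ref{lem:sim}(b) to the at most two buckets, for each value of $B\cap\{u,v\}$, and average over that value. Under either input, the law of their tests is a mixture that gives weight $1-2\xi$ to the image of their outputs under the channels $\cR$. As in~\eqref{eq:leak}, the divergence of the tests is at most $\theta+2\xi$. For $\Gamma$ that is not good we use $\HS\le1$. Averaging over $\Gamma$ and the abort gives
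\[
\HS(\cT(e),\cT(e'))\le(1-\eps_1+2\xi)(\theta+6\xi).
\]
As $d\to\infty$ and then $\xi\to0$, the right side tends to the limit of $\delta^*$ in Corollary~\ref{cor:sparse}. For a small enough constant $\xi$ and all large $d$, it is therefore at most $\delta^*+\eta$.

\emph{The number of tests needed.} We use the standard counting bound. By Lemma~\ref{lem:resize} with $k=d$, any one answer is within distance $\beta$ of at most $\sum_{i\le\beta}\binom di\binom{n-d}i\le2^d\binom n\beta$ members of $E$. The decoder has at most $2^L$ answers. Since $\eps_1<1$, every member of $E$ is within distance $\beta$ of one of them. Hence
\[
L\ge\log\binom nd-\log\binom n\beta-d=(1-\rho-o(1))\,d\log(n/d).
\]
This completes the proof. \hfill$\blacksquare$

\subsection{Implementation at the specimen collector}

Both schemes need only the physical operations described in~\cite{GLS}. The vector $U$ can be sampled before any specimen arrives. For test $i$, the collector sends a clean vial if $U_i=0$, a portion of the mixture of all specimens if $U_i=1$, and the true pool if $U_i=2$. There is no interaction with the lab and no computational assumption. The exponent $C$ comes from a generic circuit simulation, however, and we do not claim that the schemes are practical.

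\section{Conclusion and Future Research}

We determined the exact trade-off between privacy and accuracy for subset retrieval, for every accuracy profile and for unequal error budgets, and we solved the variant DPSR-I. We also showed that group testing with noise after pooling has the same limit as subset retrieval. In the sparse regime with $\eps_1>0$, this limit can be approached with a number of tests that is optimal up to logarithmic factors.

Two questions remain open. Theorem~\ref{thm:gt} identifies $\delta^*$ as an infimum, and we do not know whether a finite design always attains it. We also do not know whether $O(d\log(n/d))$ tests suffice in Theorem~\ref{thm:few}.

\end{document}
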